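# Robust Inference for Multiple Treatments without a Majority Rule under Randomly Drawn Instrument Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals that tolerate invalid instrumental variables (IVs) usually need a lower bound on the number of valid ones, such as a majority rule. We determine when this input can be dropped in a linear model with $d$ treatments, $p$ IVs and $n$ observations. The violations of validity are drawn independently from unknown laws in a class closed under rescaling, except for at most $s$ arbitrary violations. The class and $s$ are given, and coverage is averaged over the draw. Suppose the class is uniformly non-atomic on the logarithmic scale, as the laws unimodal at zero are. We construct a confidence set whose coverage requires no valid IV and no IV strength. In fixed dimensions it shrinks at the rate $n^{-1/2}$ once $d+s+1$ IVs in general position are valid. In a Gaussian benchmark, for classes containing the unimodal laws, both conditions are necessary for shrinking sets to exist at every level. We then let the dimensions grow in the benchmark, with independent uniform relevance coefficients and violation densities bounded on the logarithmic scale. If $v\ge 2s$ IVs are valid up to $n^{-1/2}$ and $m=v-s>d$, a second set attains radius $n^{-1/2}(Cp/m)^{m/(m-d)}$ without knowing $v$. This is minimax up to the value of $C$ when $d\log p$ is at most a small multiple of $\sqrt p$.

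## 1 Introduction

Instrumental variables recover treatment effects in the presence of unmeasured confounding, provided that

- (A1) they shift the treatments;
- (A2) they reach the outcome only through the treatments;
- (A3) they share no unmeasured cause with the outcome.

An IV that fails (A2) or (A3) is invalid, and its coefficient in the outcome equation is its *violation*. In Mendelian randomization many candidates may be invalid, and the investigator seldom knows how many.

Robust methods let the IVs vote, and assume that the valid ones win (Kang et al., 2016; Guo et al., 2018). Mei, Fan and Guo (2026) develop this approach for $d$ treatments, where each of the $p$ IVs votes for a hyperplane of effects. They give two very different counts. If the nonzero coefficients are independent and continuously distributed, then $d+1$ valid IVs identify the effect almost surely. Their confidence interval, which allows for violations too small to detect, needs more than $(p+d-1)/2$ valid IVs. With two treatments and 100 relevant IVs, the counts are 3 and 51.

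This paper asks what can be inferred from the idea behind the smaller count, namely that unrelated violations rarely agree. We find the exact condition under which the idea supports uniformly valid inference. Under that condition, the existence of valid IVs need not be assumed. Validity affects only the size of the confidence set.

### 1.1 Causal Identification

We suppose that all but at most $s$ violations are drawn independently from unknown laws in a given class $\mathcal G$ that is closed under rescaling. The laws may depend on the IV, on the relevance matrix and on the sample size. Coverage is averaged over this draw and must hold for all such laws.

Continuity of the laws is not enough. What matters is that no law in $\mathcal G$ pins a *nonzero* violation down to high *relative* precision. We call such a class *scale-diffuse*. It may allow atoms at zero, arbitrarily small violations, and violations that all bias the estimate in one direction.

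Theorem 3 gives a dichotomy in a Gaussian benchmark with fixed dimensions. If $\mathcal G$ is not scale-diffuse, confidence sets at high levels cannot shrink even when every IV is valid. If it is scale-diffuse and contains the laws unimodal at zero, a contrast can be learned exactly when a *corroboration rule* holds, and the rate is then $n^{-1/2}$. For the whole effect vector and valid IVs in general position, the rule is
$$
\text{number of valid IVs}\ \ge\ d+s+1 .
$$
The total number of invalid IVs does not appear.

### 1.2 Robust Inference

We construct two confidence sets. Given a high-probability bound on the average sampling error, both have finite-sample coverage for every relevance matrix, even if no IV is valid (Theorem 1). The first applies to any scale-diffuse class and attains the parametric rate under the corroboration rule (Theorem 2).

The second applies when the violations have bounded density on the logarithmic scale, and it pools evidence across IVs. Theorem 4 bounds its size for arbitrary dimensions and relevance matrices. Theorem 5 specializes to the benchmark with independent uniform relevance coefficients. If $v\ge2s$ IVs have violations at most $n^{-1/2}$, the radius is at most
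$$
n^{-1/2}\,(Cp/m)^{m/(m-d)},\qquad m=v-s>d,
$$
and $v$ is not an input. A lower bound of the same form holds when $d\log p\le c\sqrt p$. For any $d$, the optimal order is $n^{-1/2}p/m$ once $m\ge 2d\log(ep/m)$.

### 1.3 Additional Related Literature

The closest work is Mei, Fan and Guo (2026), whose model and just-identified residuals we use. Their majority threshold extends that of Liang, Sanderson and Windmeijer (2022). For one treatment, Guo (2023) handles locally invalid IVs under a majority rule or a finite-sample plurality rule. Hartwig et al. (2017) estimate the mode of the ratio estimates, and Burman et al. (2026) give pointwise inference for a smoothed mode under plurality.

The union interval of Kang et al. (2022) can be run with a small assumed number of valid IVs. Its coverage rests on that number, and its length depends on the invalid IVs disagreeing. In our construction the two roles are exchanged.

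Other methods dispense with valid IVs by requiring the violations to be orthogonal to IV strength (Kolesár et al., 2015; Bowden et al., 2015), centered normal (Zhao et al., 2020), or drawn from a known prior (Conley et al., 2012). Andrews, Barnhard and Carlson (2024) obtain average coverage over rotation-invariant priors of unrestricted scale. We assume no orthogonality, centering or common scale.

Our starting inequality is a form of the one-observation confidence interval of Edelman (1990). Paul and Kuchibhotla (2025) and Wang and Ramdas (2026) develop finite-sample inference for a mode. Scoring a fitted subset by its chance of arising accidentally is familiar in computer vision, under a specified background law (Stewart, 1995; Moisan and Stival, 2004). We average such scores as e-values (Vovk and Wang, 2021). Randomly perturbing a worst-case input is the idea of smoothed analysis (Spielman and Teng, 2004). Compton and Schramm (2026) study regression estimation when an unknown subset of the responses is precise. Their errors are symmetric and unimodal, which permits faster rates.

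**Structure.** Section 2 gives the model and the two necessary conditions. Section 3 constructs the confidence sets, and Section 4 states their properties. Section 5 concludes. Proofs are in the supplement.

**Notations.** We write $[p]=\{1,\dots,p\}$ and $\|\cdot\|$ for the Euclidean norm. A set used as a subscript selects entries or rows. For a matrix $B$, $B^+$ is its Moore–Penrose inverse and $\mathrm M_B$ projects onto the orthogonal complement of its columns. The $N(0,\delta^2)$ density is $\phi_\delta$.

## 2 The Model and Effect Identification

Stack $n$ observations of an outcome $Y$, treatments $D$, instruments $Z$ and covariates $X$, with $W=(Z,X)$ of full column rank. The model is
$$
Y=D\beta^*+Z\pi^*+X\varphi^*+u,\qquad D=Z\Upsilon^*+X\Psi^*+\varepsilon .
$$
The effect is $\beta^*\in\mathbb R^d$, the violations are $\pi^*\in\mathbb R^p$, and IV $k$ is valid if $\pi_k^*=0$. Let $\hat\Gamma$ and $\hat\Upsilon$ be the coefficients of $Z$ in the least squares regressions of $Y$ and $D$ on $W$. Denote the rows of $\Upsilon^*$ and $\hat\Upsilon$ by $a_k^\top$ and $\hat a_k^\top$. For a candidate effect $b$, put $r(b)=\hat\Gamma-\hat\Upsilon b$. Then
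$$
r^*:=r(\beta^*)=\pi^*+\zeta,\qquad \zeta=(Z^\top \mathrm M_XZ)^{-1}Z^\top \mathrm M_Xu . \tag{1}
$$
Split the significance level into positive parts, $\alpha=\alpha_0+\alpha_1$. Let $\delta(b)>0$ be a tolerance computed from the data.

**Assumption 1 (Sampling Error).** The vector $\pi^*$ is independent of $(\hat\Upsilon,\zeta,\delta(\beta^*))$, and $\Pr\{\|\zeta\|_1\le p\,\delta(\beta^*)\}\ge1-\alpha_0$.

For example, let $\pi^*$ be drawn independently of $(W,u,\varepsilon)$, and let $u\mid W\sim N(0,\sigma_u^2\mathrm I)$. With $\nu=n-\operatorname{rank}W>2$, take
$$
\delta(b)^2=\frac{\|\mathrm M_W(Y-Db)\|^2\,\operatorname{tr}\{(Z^\top \mathrm M_XZ)^{-1}\}}{\alpha_0(\nu-2)p}. \tag{2}
$$
This does not involve $\pi^*$, and $\mathbb E[\|\zeta\|^2/\{p\delta(\beta^*)^2\}]=\alpha_0$. Assumption 1 follows from the Markov and Cauchy–Schwarz inequalities. The IVs may be correlated. If the probability bound holds only asymptotically, so do our coverage statements.

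Lower bounds are proved in the *Gaussian benchmark*, where the relevance matrix is known:
$$
\hat\Upsilon=\Upsilon^*,\qquad \hat\Gamma=\Upsilon^*\beta^*+\pi^*+\zeta,\qquad \zeta\sim N(0,\sigma^2\mathrm I_p),\quad \sigma=n^{-1/2}.
$$
Here $\zeta$ is independent of everything else, and we take $\delta\equiv\sigma/\alpha_0$.

### 2.1 Which Violation Laws Permit Inference?

Let $\mathcal G$ be a nonempty class of laws on $\mathbb R$ closed under multiplication by real constants. In particular, it contains the point mass at zero.

**Assumption 2 (Random Violations).** For some unknown set $A^*$ with $|A^*|\le s$, the variables $\pi_k^*$, $k\notin A^*$, are independent with laws in $\mathcal G$.

The violations in $A^*$ are unrestricted and may depend on the others. This allowance is meant for IVs whose errors are structurally tied, such as variants acting only through one shared confounder.

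Call a confidence set $\mathcal C$ *honest* if $\Pr(\beta^*\in\mathcal C)\ge1-\alpha$ for every $\beta^*$, every $\Upsilon^*$ and every law satisfying Assumption 2. The probability includes the draw of $\pi^*$. Define
$$
\omega(\epsilon)=\sup_{G\in\mathcal G}G([1,1+\epsilon]),\qquad q=\lim_{\epsilon\downarrow0}\omega(\epsilon).
$$
We call $\mathcal G$ *scale-diffuse* if $q=0$.

**Proposition 1.** *Suppose $q>0$, and let $\mathcal C$ be honest in the Gaussian benchmark. When $\pi^*=0$, we have $\Pr(b\in\mathcal C)\ge1-\alpha/q^p$ for all $b$, $\beta^*$ and $n$.*

If all continuous laws are allowed, then $q=1$. An honest set then contains any given false effect with probability at least $1-\alpha$. The same holds if all deterministic violations are allowed.

Our main scale-diffuse class is $\mathcal G_K$, for $K\ge1$. It consists of the laws with an arbitrary atom at zero and, away from zero, a density satisfying
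$$
|x|f(x)\le K. \tag{3}
$$
For this class $\omega(\epsilon)\le K\epsilon$. Three examples show its scope.

1. Every law unimodal at zero, however skewed, belongs to $\mathcal G_1$.
2. The law $N(\mu,\tau^2)$ satisfies (3) if $0.25+0.4|\mu|/\tau\le K$. The mean may be proportional to IV strength.
3. Let $\pi_k^*=T_kU_k$, where $T$ is any random vector and the $U_k$ are independent of each other and of $T$, with laws in $\mathcal G_K$. Assumption 2 holds given $T$, so honest sets keep their coverage. One idiosyncratic factor in each violation is therefore enough.

### 2.2 Corroboration Rule

For $S\subset[p]$, let
$$
S^\circ=\{k\in S:\ a_k\in\operatorname{span}(a_j:j\in S\setminus\{k\})\}.
$$
These are the IVs in $S$ that the other members of $S$ can check. Let $\mathcal V$ be the set of valid IVs, and let $\ell^\top\beta^*$, with $\ell\neq0$, be the contrast of interest.

**Assumption 3 (Corroboration Rule).** For every $A$ with $|A|\le s$, we have $\ell\in\operatorname{span}\{a_k:k\in(\mathcal V\setminus A)^\circ\}$.

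The rows in a nonempty $S$ have $S^\circ$ spanning $\mathbb R^d$ exactly when they keep rank $d$ after any one deletion. Following Mei, Fan and Guo (2026), let $h_0-1$ be the largest size of a subset of $\mathcal V$ with rank below $d$. Then Assumption 3 holds for all $\ell$ if and only if
$$
|\mathcal V|\ge h_0+s+1. \tag{4}
$$
In general position, meaning that any $d$ valid rows are independent, $h_0=d$.

When all IVs are relevant, their generalized majority rule is equivalent to $|\mathcal V|\ge h_0+(p-|\mathcal V|)$. Thus (4) replaces the number of invalid IVs by $s+1$. The extra vote is needed because we do not assume that any IV is valid.

**Proposition 2.** *Suppose $\mathcal G$ contains the laws unimodal at zero and Assumption 3 fails. For each $\gamma>0$ there is $\rho>0$, independent of $n$, with the following property. For every honest $\mathcal C$ in the Gaussian benchmark, there are $\beta^*$ and a law satisfying Assumption 2 with $\pi^*_{\mathcal V}=0$ such that*
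$$
\Pr\{\exists\, b\in\mathcal C:\ \|b-\beta^*\|\le1,\ |\ell^\top(b-\beta^*)|\ge\rho\}\ge1-\alpha-\gamma .
$$

## 3 Robust Inference without Counting Valid IVs

Call $(H,T)$ a *pair* if $H$ and $T$ are disjoint nonempty subsets of $[p]$ with $|H|\le d$. Define
$$
\Lambda_{H,T}=\hat\Upsilon_T\hat\Upsilon_H^+,\qquad \Delta_{H,T}(b)=r_T(b)-\Lambda_{H,T}\,r_H(b).
$$
If $\hat\Upsilon_H$ is invertible, $\Delta_{H,T}$ does not depend on $b$. It is then the vector of violations estimated for $T$ by treating the just-identifying subset $H$ as valid. We use these residuals without deciding whether $H$ is valid, and we do not screen for strength or rank.

### 3.1 Bounding a Violation by Its Residual

A scale-diffuse violation is unlikely to be nearly cancelled by anything independent of it. A small residual therefore bounds the violation itself, even when the IVs in $H$ are invalid.

Let $N=p\sum_{j=1}^d\binom{p-1}{j}$, and choose $M>1$ with $N\omega(2/(M-1))\le\alpha_1$. Such an $M$ exists for every scale-diffuse class. Let $\mathcal C_1$ consist of all $b$ for which some $A$ with $|A|\le s$ satisfies
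$$
|r_k(b)|\le p\,\delta(b)+M\,|\Delta_{H,\{k\}}(b)|\quad\text{for every pair }(H,\{k\})\text{ disjoint from }A. \tag{5}
$$

### 3.2 Pooling the Evidence

Agreement among many IVs is much stronger evidence than one small residual. To use it, let $\mathcal G=\mathcal G_K$. Write $\delta=\delta(b)$, and let $g_{H,T}$ be the density of $N(0,\delta^2(\mathrm I+\Lambda_{H,T}\Lambda_{H,T}^\top))$.

**Step 1: Scoring.** For each pair, set
$$
E_{H,T}(b)=g_{H,T}\big(\Delta_{H,T}(b)\big)\prod_{k\in T}\frac{|r_k(b)|+\delta}{K+1}.
$$
The score is large when the IVs agree closely with each other although $b$ assigns them large violations.

**Step 2: Aggregation.** With weights $w_{H,T}=|H|!\,|T|!\,(2p)^{-|H|-|T|}$, define
$$
\mathcal C_2=\Big\{b:\ \min_{|A|\le s}\ \sum_{(H,T)\text{ disjoint from }A}w_{H,T}E_{H,T}(b)\le\frac1{\alpha_1}\Big\}. \tag{6}
$$

Projecting either set gives simultaneous intervals for all contrasts.

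**Remark 1 (Computation).** The sum in (6) has exponentially many terms. Omitting terms, by any data-dependent rule, only enlarges the set and so preserves coverage. Our size bounds concern the full sum, and we do not claim a polynomial-time algorithm.

## 4 Theoretical Justifications for the Confidence Sets

### 4.1 Coverage and Parametric Length

Coverage requires neither a valid IV nor a condition on $\Upsilon^*$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If $\mathcal G$ is scale-diffuse, then $\Pr(\beta^*\in\mathcal C_1)\ge1-\alpha$. If $\mathcal G=\mathcal G_K$, then $\Pr(\beta^*\in\mathcal C_2)\ge1-\alpha$.*

To allow other coordinates of the effect to be unidentified, we measure length by
$$
\mathrm{Len}_\ell(\mathcal C)=\sup_{b\in\mathcal C}\frac{|\ell^\top(b-\beta^*)|}{1+\|b-\beta^*\|}.
$$

**Theorem 2.** *Fix $p$, $d$, $\Upsilon^*$, $\mathcal V$ and a scale-diffuse $\mathcal G$. Suppose that*
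$$
\|\hat\Upsilon-\Upsilon^*\|,\qquad \|\zeta\|,\qquad \|\pi^*_{\mathcal V}\|,\qquad \sup_b\frac{\delta(b)}{1+\|b-\beta^*\|}
$$
*are all $O_p(n^{-1/2})$. Under Assumption 3, $\mathrm{Len}_\ell(\mathcal C_1)=O_p(n^{-1/2})$. Under (4), $\sup_{b\in\mathcal C_1}\|b-\beta^*\|=O_p(n^{-1/2})$. Both bounds are uniform over all values of the violations outside $\mathcal V$.*

The conditions on $\hat\Upsilon$, $\zeta$ and the tolerance (2) are the usual least squares rates. No separation between valid and invalid IVs is required.

In the Gaussian benchmark, call $\ell^\top\beta^*$ *learnable* if, for every $\alpha\in(0,1)$, there are honest sets with $\mathrm{Len}_\ell\to0$ in probability. The convergence must be uniform over $\beta^*$ and over laws satisfying Assumption 2 with $\pi^*_{\mathcal V}=0$.

**Theorem 3.** *Fix $\Upsilon^*$, $\mathcal V$, $s$ and $\ell\ne0$, and suppose $\mathcal G$ contains the laws unimodal at zero. In the Gaussian benchmark, $\ell^\top\beta^*$ is learnable if and only if $\mathcal G$ is scale-diffuse and the corroboration rule holds. In that case the rate $n^{-1/2}$ is attained.*

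### 4.2 Many Instruments and Many Treatments

With many IVs, some will agree by accident. The next bound quantifies the cost. It holds for every realization of the data.

**Theorem 4.** *Let $\kappa>0$ and $d<m\le p$, and put*
$$
R_m=3(K+1)\left\{\frac1{\alpha_1}\Big(\frac{6e^{1+\kappa+\kappa^2/2}\,p}{m}\Big)^m\right\}^{1/(m-d)}.
$$
*For every $b\in\mathcal C_2$, fewer than $m+s$ IVs satisfy both*
$$
|\pi_k^*+\zeta_k|\le\kappa\,\delta(b)\qquad\text{and}\qquad|\hat a_k^\top(b-\beta^*)|>R_m\,\delta(b).
$$

To study optimality, take the Gaussian benchmark with $\mathcal G=\mathcal G_K$, and let the entries of $\Upsilon^*$ be independent and uniform on $[-1,1]$. A *$v$-configuration* consists of a fixed set $\mathcal V$ of size $v$ and a choice of $(\beta^*,\pi^*)$ with $\|\pi^*_{\mathcal V}\|_\infty\le\sigma$. This choice may be random and may depend on $\Upsilon^*$. The violations outside $\mathcal V$ are unrestricted.

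Let $\mathcal R$ be the infimum of those $\rho$ for which some honest $\mathcal C$ satisfies
$$
\Pr\Big\{\sup_{b\in\mathcal C}\|b-\beta^*\|>\rho\,\sigma\Big\}\le\frac12\quad\text{in every $v$-configuration}. \tag{7}
$$
The competing sets may use the value of $v$.

**Theorem 5.** *In this setting, let $\alpha\le1/4$, $2s\le v\le p$ and $m=v-s>d$. There are an absolute constant $c>0$ and a constant $C$ depending only on $(\alpha,K)$ such that:*

*(a) $\mathcal R\le(Cp/m)^{m/(m-d)}$, and $\mathcal C_2$ with $\alpha_0=\alpha/2$ attains this bound for all such $v$;*

*(b) $\mathcal R\ge p/(40m)$;*

*(c) if $d\log p\le c\sqrt p$, then $\mathcal R\ge(cp/m)^{m/(m-d)}$.*

*The lower bounds remain true if only the first coordinate of $b-\beta^*$ is counted in (7).*

The theorem covers three regimes of interest.

- For fixed $d$ and $m=d+1$, the optimal radius has order $p^{d+1}/\sqrt n$. The smallest sufficient count is costly when there are many candidates.
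- For $m\ge2d\log(ep/m)$, parts (a) and (b) match, and the order is $p/(m\sqrt n)$.
- If $m\ge(1+\epsilon)d$ and $m\ge\epsilon p$ for a fixed $\epsilon>0$, the order is $n^{-1/2}$. This allows the number of treatments to be proportional to $p$ and most IVs to be invalid.

The lower bounds use violations of size up to $\sigma$ on $\mathcal V$. We do not claim that they are sharp when those violations are exactly zero.

## 5 Conclusion

When all but $s$ violations are independent and scale-diffuse, agreement among IVs supports uniformly valid inference with no assumed number of valid IVs. In the Gaussian benchmark, we have characterized the violation classes and valid sets that permit this, among classes containing the unimodal laws. We have also found the cost of many candidates in the regimes of Theorem 5.

Coverage is an average over violations, and it can fail if $\mathcal G$ or $s$ is misspecified. Our constants are not optimized, and the sets can be wide when few IVs agree. Efficient computation remains open, as does removing the dimension restriction from Theorem 5(c).

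---

# Supplementary Materials

## A Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 1.** Put $t=\Upsilon^*(\beta^*-b)$. For $0<\epsilon<q$, choose $G\in\mathcal G$ with $G([1,1+\epsilon])\ge q-\epsilon$. Consider the effect $b$ with violations $t_kU_k$, where the $U_k$ are independent with law $G$. This satisfies Assumption 2.

With probability at least $(q-\epsilon)^p$, all $U_k$ lie in $[1,1+\epsilon]$. Given such values, the mean of $\hat\Gamma$ is within $\epsilon\|t\|$ of $\Upsilon^*\beta^*$. Its law is then within total variation $\epsilon\|t\|/\sigma$ of the law $P$ with effect $\beta^*$ and no violations. Honesty gives
$$
\alpha\ge(q-\epsilon)^p\{P(b\notin\mathcal C)-\epsilon\|t\|/\sigma\}.
$$
Let $\epsilon\downarrow0$. ∎

**Proof of Proposition 2.** Choose $A\subset\mathcal V$ at which the rule fails. Put $S=\mathcal V\setminus A$, $L=S\setminus S^\circ$ and $F=\ker\Upsilon^*_{S^\circ}$. Then $\ell$ is not orthogonal to $F$.

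For each $k\in L$, the definition of $S^\circ$ gives a vector $y_k$ with $a_j^\top y_k=\mathbf 1\{j=k\}$ for all $j\in S$. These vectors, together with $\ker\Upsilon^*_S$, span $F$. Let
$$
B=\sum_{k\in L}\xi_ky_k+B',
$$
where the $\xi_k$ are standard normal, $B'$ is standard normal on $\ker\Upsilon_S^*$, and all are independent. Then $B$ is nondegenerate on $F$, so $\ell^\top B\ne0$ almost surely.

Consider the effect $0$ with violations $\epsilon a_k^\top B$ on $\mathcal V$ and independent uniform $[-1,1]$ violations elsewhere. The violations vanish on $S^\circ$ and are independent $N(0,\epsilon^2)$ on $L$. Assumption 2 thus holds with $A^*=A$, and $\Pr(0\in\mathcal C)\ge1-\alpha$.

Choose $\epsilon$, and then $\rho$, so small that with probability at least $1-\gamma$,
$$
\|\epsilon B\|\le1,\qquad \max_k|\epsilon a_k^\top B|\le1,\qquad |\epsilon\,\ell^\top B|\ge\rho .
$$
Some value of $B$ with these properties has $\Pr(0\in\mathcal C\mid B)\ge1-\alpha-\gamma$.

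Given that value, the same data arise from the effect $\beta^*=\epsilon B$ with no violations on $\mathcal V$. The remaining violations are independent and uniform on intervals containing zero, so they are unimodal at zero. Take $b=0$. ∎

### A.2 Proofs of Section 4.1

**Proof of Theorem 1.** Condition on $(\hat\Upsilon,\zeta,\delta)$, where $\delta=\delta(\beta^*)$, and suppose $\|\zeta\|_1\le p\delta$. By Assumption 1, the conditioning does not change the law of $\pi^*$. It suffices to bound each conditional noncoverage probability by $\alpha_1$. We take $A=A^*$ and consider only pairs disjoint from it.

*The set $\mathcal C_1$.* Let $U$ have a law in $\mathcal G$, and let $z$ be constant. The event $|U|>M|U-z|$ forces $z\ne0$ and
$$
\frac{(M+1)U}{Mz}\in\Big[1,\ 1+\frac2{M-1}\Big].
$$
By closure under rescaling, its probability is at most $\omega(2/(M-1))$.

Given $\pi_H^*$, equation (1) shows that $\Delta_{H,\{k\}}(\beta^*)=\pi_k^*-z$ for a constant $z$. There are at most $N$ such pairs. Hence, with probability at least $1-\alpha_1$, all of them satisfy $|\pi_k^*|\le M|\Delta_{H,\{k\}}(\beta^*)|$. Since $|r_k^*|\le|\pi_k^*|+p\delta$, condition (5) follows.

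*The set $\mathcal C_2$.* We have $\sup\phi_\delta\le0.4/\delta$. By (3), for $k\notin A^*$ and any constant $z$,
$$
\mathbb E\Big[\frac{|r_k^*|+\delta}{K+1}\,\phi_\delta(\pi_k^*-z)\Big]\le\frac{K+0.4(1+|\zeta_k|/\delta)}{K+1}=:c_k. \tag{8}
$$
The atom at zero contributes nothing to the term $\mathbb E[|\pi_k^*|\phi_\delta(\pi_k^*-z)]$. Defining $c_k$ by the same formula for all $k$, we have $\sum_kc_k\le p$.

With $\xi\sim N(0,\mathrm I_{|H|})$,
$$
g_{H,T}(x)=\mathbb E_\xi\prod_{k\in T}\phi_\delta\big(x_k-\delta(\Lambda_{H,T}\xi)_k\big).
$$
Condition on $\xi$ and $\pi_H^*$, and apply (8) to the independent variables $\pi_k^*$, $k\in T$. This gives $\mathbb E E_{H,T}(\beta^*)\le\prod_{k\in T}c_k$.

There are at most $p^i/i!$ sets $H$ of size $i$, and $\sum_{|T|=t}\prod_{k\in T}c_k\le p^t/t!$. Therefore
$$
\mathbb E\sum_{(H,T)}w_{H,T}E_{H,T}(\beta^*)\le\sum_{i\ge1}\sum_{t\ge1}2^{-i-t}=1 .
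$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Fix $A$ with $|A|\le s$, and $k\in(\mathcal V\setminus A)^\circ$ with $a_k\ne0$. Choose $H\subset\mathcal V\setminus(A\cup\{k\})$ with independent rows and $a_k=\Upsilon_H^{*\top}\lambda$ for some $\lambda$.

Put $\hat\lambda^\top=\Lambda_{H,\{k\}}$. Since $\Upsilon_H^*$ has full row rank, $\hat\lambda=O_p(1)$. By the least squares property of $\hat\lambda$,
$$
\|\hat a_k-\hat\Upsilon_H^\top\hat\lambda\|\le\|\hat a_k-\hat\Upsilon_H^\top\lambda\|=O_p(n^{-1/2}).
$$
Write $h=b-\beta^*$. Uniformly in $b$,
$$
\Delta_{H,\{k\}}(b)=r_k^*-\hat\lambda^\top r_H^*-(\hat a_k-\hat\Upsilon_H^\top\hat\lambda)^\top h=O_p(n^{-1/2})(1+\|h\|).
$$
If $b$ satisfies (5) with this $A$, then $r_k(b)$ obeys the same bound. So does
$$
a_k^\top h=r_k^*-r_k(b)-(\hat a_k-a_k)^\top h .
$$
By Assumption 3, $\ell$ is a fixed linear combination of these $a_k$. There are finitely many sets $A$, so the first claim follows. No violation outside $\mathcal V$ entered the bounds.

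Under (4), apply the first claim to each coordinate. This gives $\|h\|\le O_p(n^{-1/2})(1+\|h\|)$ uniformly on $\mathcal C_1$. Rearranging proves the second claim. ∎

**Proof of Theorem 3.** Sufficiency and the rate follow from Theorems 1 and 2, whose conditions hold uniformly in the benchmark. If $q>0$, apply Proposition 1 with $\alpha=q^p/2$ and $b=\beta^*+\ell$. If the corroboration rule fails, apply Proposition 2. In either case $\mathrm{Len}_\ell$ does not tend to zero uniformly. ∎

### A.3 Upper Bounds in Section 4.2

**Lemma A1.** *Let $b\in\mathcal C_2$, let $A$ attain the minimum in (6), and write $\delta=\delta(b)$. Let $S$ be disjoint from $A$, with $|S|=m>d$ and $\|r_S^*\|\le\kappa\sqrt m\,\delta$. Let $H\subset S$ be nonempty and index a basis of the row space of $\hat\Upsilon_S$. With $T=S\setminus H$ and $\Lambda=\Lambda_{H,T}$,*
$$
\prod_{k\in T}\frac{|\hat a_k^\top(b-\beta^*)|}{3(K+1)\delta}\le\frac{\det(\mathrm I+\Lambda\Lambda^\top)^{1/2}}{\alpha_1}\Big(\frac{4e^{1+\kappa+\kappa^2/2}\,p}{m}\Big)^m. \tag{9}
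$$
*Moreover, if $\operatorname{vol}$ denotes the volume spanned by the indicated rows of $\hat\Upsilon$, then*
$$
\det(\mathrm I+\Lambda\Lambda^\top)=\sum_{H'\subset S,\ |H'|=|H|}\frac{\operatorname{vol}(H')^2}{\operatorname{vol}(H)^2}. \tag{10}
$$

**Proof.** Since $\hat\Upsilon_T=\Lambda\hat\Upsilon_H$, we have $\Delta_{H,T}(b)=Qr_S^*$ with $Q=(-\Lambda,\mathrm I)$. Now $QQ^\top=\mathrm I+\Lambda\Lambda^\top$, and $Q^\top(QQ^\top)^{-1}Q$ is an orthogonal projection. Hence
$$
g_{H,T}(\Delta_{H,T}(b))\ge(3\delta)^{-|T|}\det(\mathrm I+\Lambda\Lambda^\top)^{-1/2}e^{-\kappa^2m/2}.
$$
Next,
$$
|\hat a_k^\top(b-\beta^*)|\le(|r_k(b)|+\delta)(1+|r_k^*|/\delta),\qquad \prod_{k\in S}(1+|r_k^*|/\delta)\le e^{\kappa m}.
$$
Finally, $|H|!\,|T|!\ge2^{-m}m!$, so $w_{H,T}\ge\{m/(4ep)\}^m$. Substituting these bounds into $w_{H,T}E_{H,T}(b)\le1/\alpha_1$ gives (9).

For (10), apply the Cauchy–Binet formula to $\det(\mathrm I+\Lambda^\top\Lambda)$. The matrix obtained by stacking $\mathrm I$ on $\Lambda$ expresses the rows of $\hat\Upsilon_S$ in the basis $H$. Its maximal minors are therefore the stated volume ratios, up to sign. ∎

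**Proof of Theorem 4.** Suppose $m+s$ IVs satisfy both inequalities. Choose a set $S$ of $m$ of them outside $A$, and a basis $H\subset S$ of maximal volume. By (10), the determinant is at most $2^m$. The right side of (9) is then at most $[R_m/\{3(K+1)\}]^{m-d}$.

The left side has at least $m-d$ factors, each larger than $R_m/\{3(K+1)\}\ge1$. This is a contradiction. ∎

For Theorem 5 we use two published facts.

First, every log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is bounded by $C'e^{-c'\|x\|}$, for absolute constants $C',c'>0$ (Kim and Samworth, 2016). If $a$ is uniform on $[-1,1]^d$, this applies to the one- and two-dimensional orthogonal projections of $\sqrt3\,a$. Integrating gives an absolute $C_0\ge1$ such that, for $\|y\|=1$, $\|y'\|\le1$ and $x>0$,
$$
\mathbb E|a^\top y|^{-1/2}\le C_0,\qquad \mathbb E\big[\{1+(a^\top y')^2\}\mathbf 1\{|a^\top y|\le x\}\big]\le C_0\min(1,x). \tag{11}
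$$

Second, if $\mathsf e_t$ is the $t$-th elementary symmetric polynomial, then $\mathsf e_t^{1/t}$ is superadditive on the nonnegative orthant (Marcus and Lopes, 1957).

**Lemma A2.** *Let $\Upsilon^*$ have independent uniform $[-1,1]$ entries. Fix $\mathcal V$ with $d<m\le|\mathcal V|\le2m$, and put $t=m-d$. For an absolute $c_0>0$, the following hold together with probability at least $3/4$.*

*(i) For every $H\subset\mathcal V$ of size $d$, $\ c_0^m\le|\det\Upsilon_H^*|/\sqrt{d!}\le c_0^{-m}$.*

*(ii) For every $S\subset\mathcal V$ of size $m$ and every $h\in\mathbb R^d$, some $T\subset S$ of size $t$ has $\prod_{k\in T}|a_k^\top h|\ge c_0^m\|h\|^t$.*

**Proof.** Almost surely, any $d$ rows are independent.

(i) The absolute determinant is the product of the distances of each row from the span of the preceding rows. Given those rows, a distance in codimension $i$ equals $\{\sum_{j\le i}(a^\top y_j)^2\}^{1/2}$ for orthonormal $y_j$. Convexity of $x^{-1/4}$ and (11) give
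$$
\mathbb E\Big\{\frac1i\sum_{j\le i}(a^\top y_j)^2\Big\}^{-1/4}\le C_0 .
$$
Thus $\mathbb E(|\det\Upsilon_H^*|/\sqrt{d!})^{-1/2}\le C_0^d$. Also $\mathbb E(\det\Upsilon_H^*)^2=3^{-d}d!$. By Markov's inequality and a union bound, (i) fails with probability at most $4^m(C_0^mc_0^{m/2}+c_0^{2m})$.

(ii) Fix $S$ and a subset $I\subset S$ of size $d-1$. Let $y$ be a unit vector orthogonal to the rows in $I$; it is unique up to sign. Take $t$ fixed rows from $S\setminus I$. They are independent of $y$, so (11) and Markov's inequality give
$$
\Pr\{\mathsf e_t(|\Upsilon_S^*y|)<(2c_0)^m\}\le C_0^m(2c_0)^{m/2},
$$
where absolute values are taken entrywise. There are at most $9^m$ choices of $(S,I)$. For small $c_0$, with probability at least $3/4$, statement (i) holds and none of these events occurs.

The hyperplanes orthogonal to the rows in $S$ divide $\mathbb R^d$ into pointed polyhedral cones. Each extreme ray is spanned by one of the vectors $\pm y$ above. On each cone, $h\mapsto|\Upsilon_S^*h|$ is linear.

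Write $h=\sum_i\lambda_iy_i$, with $\lambda_i\ge0$ and $y_i$ the unit extreme rays of a cone containing $h$. Superadditivity and homogeneity give
$$
\mathsf e_t(|\Upsilon_S^*h|)^{1/t}\ge(2c_0)^{m/t}\sum_i\lambda_i\ge(2c_0)^{m/t}\|h\| .
$$
Since $\mathsf e_t$ has at most $2^m$ terms, (ii) follows. ∎

**Proof of Theorem 5(a).** The set $\mathcal C_2$ is honest by Theorem 1, and $\delta=2\sigma/\alpha\ge8\sigma$. Also $v\le2m$.

With probability at least $3/4$, $\|\zeta_{\mathcal V}\|\le2\sigma\sqrt v$. On that event, $\|r_{\mathcal V}^*\|\le3\sigma\sqrt v\le\sqrt m\,\delta$. With probability at least $1/2$, this bound and Lemma A2 both hold.

Take $b\in\mathcal C_2$ with its set $A$, and choose $S\subset\mathcal V\setminus A$ of size $m$. Choose $T$ by Lemma A2(ii) for $h=b-\beta^*$, and let $H=S\setminus T$. By Lemma A2(i) and (10), $H$ is a basis and the determinant in (9) is at most $2^mc_0^{-4m}$. Lemma A1 with $\kappa=1$ yields
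$$
\Big(\frac{\|b-\beta^*\|}{3(K+1)\delta}\Big)^{m-d}\le\frac2\alpha\Big(\frac{6e^{5/2}p}{c_0^3\,m}\Big)^m .
$$
Absorbing the factors that depend on $(\alpha,K)$ into $C$ proves (a). ∎

### A.4 Lower Bounds in Section 4.2

Let $\mathcal C$ be honest. Put $p'=p-s$, so that $p'\ge\max(m,p/2)$. Let $A=\{p'+1,\dots,p\}$, and let $\iota$ be the first coordinate vector. Honesty holds for each $\Upsilon^*$, so it applies when the violation laws depend on a random $\Upsilon^*$.

**Proof of Theorem 5(b).** Put $\tau=\sigma\max\{1,p/(40m)\}$. Take $\beta^*=0$ and $\pi_A^*=0$. Draw the other violations uniformly on $[-\tau,\tau]$, independently of each other and of $\Upsilon^*$.

The same data arise from the effect $\tau\iota$ with violations $\pi_k^*-\tau a_k^\top\iota$. Given $\Upsilon^*$, those outside $A$ are independent and uniform on intervals containing zero. Their laws belong to $\mathcal G_1$, so $\Pr(\tau\iota\in\mathcal C)\ge3/4$.

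Count the indices $k\le p'$ with $|\pi_k^*|\le\sigma$. If $\tau=\sigma$, the count is $p'$. Otherwise it is binomial with mean at least $20m$. By Chebyshev's inequality, it is below $m$ with probability less than $0.06$.

Hence some realization of $\pi^*$ has at least $v$ entries bounded by $\sigma$ and satisfies $\Pr(\tau\iota\in\mathcal C\mid\pi^*)>1/2$. This defines a $v$-configuration, so $\mathcal R\ge\tau/\sigma\ge p/(40m)$. ∎

**Proof of Theorem 5(c).** Let $C_1\ge1$ be the absolute constant in (12) below, and let $\eta\le1/20$ be a small absolute constant. Put
$$
\theta=\frac{\eta p}{4C_1m},\qquad z=\theta^{-d/(m-d)},\qquad R=\theta^{m/(m-d)}=\theta/z .
$$
If $z>1/2$, then $R<2\theta\le p/(40m)$, and (b) suffices. Assume $z\le1/2$. Then $R\ge1$ and
$$
m\le d\log_2(2\theta)\le d\log_2p .
$$
Set $\tau=R\sigma$. We compare two laws for $(\Upsilon^*,\Gamma_1,\dots,\Gamma_{p'})$, where $\Gamma=\Upsilon^*\beta^*+\pi^*$.

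*Step 1: the two laws.* Under $P_0$, the $\Gamma_k$ are independent centered Cauchy variables of scale $\tau$, independent of $\Upsilon^*$. Their density $f$ is unimodal at zero and satisfies $1/f(x)\le4\tau(1+x^2/\tau^2)$.

Under $P_1$, independently of $\Upsilon^*$ and of each other, draw $B$ uniformly from the ball with center $\tau\iota/4$ and radius $\tau/8$, and draw a uniform $m$-subset $S$ of $[p']$. For $k\in S$, let $\Gamma_k$ be uniform on $[a_k^\top B-\sigma,\ a_k^\top B+\sigma]$. The other $\Gamma_k$ remain Cauchy, and all are conditionally independent.

The likelihood ratio is
$$
\frac{dP_1}{dP_0}=\mathbb E_{B,S}\prod_{k\in S}L_k(B),\qquad L_k(b)=\frac{\mathbf 1\{|\Gamma_k-a_k^\top b|\le\sigma\}}{2\sigma f(\Gamma_k)} .
$$

*Step 2: the second moment.* Under $P_0$ the rows $(a_k,\Gamma_k)$ are independent, and $\mathbb E_0L_k(b)=1$. For $b,b'$ in the ball, integrate over $\Gamma_k$, use $\sigma\le\tau$, and apply (11):
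$$
\begin{aligned}
\mathbb E_0L_k(b)L_k(b')&\le2R\,\mathbb E\big[\{3+2(a_k^\top b/\tau)^2\}\mathbf 1\{|a_k^\top(b-b')|\le2\sigma\}\big]\\
&\le C_1\min\Big\{R,\ \frac{\tau}{8\|b-b'\|}\Big\}.
\end{aligned} \tag{12}
$$
One may take $C_1=96C_0$.

Let $(B',S')$ be an independent copy of $(B,S)$, and put $U=\tau/(8\|B-B'\|)$. Comparing volumes of balls gives $\Pr(U\ge x)\le x^{-d}$. Consequently,
$$
\mathbb E\min(R,U)^j\le1+j\int_1^Rx^{j-d-1}dx\le
\begin{cases}2^jR^{\max(j-d,0)},&j\ne d,\\ 1+d\log R,&j=d.\end{cases}
$$
Also $\Pr(|S\cap S'|=j)\le\binom mj(2m/p)^j$. Expanding the square of the likelihood ratio gives
$$
\chi^2(P_1,P_0)\le\sum_{j=1}^m\binom mj\Big(\frac{2C_1m}{p}\Big)^j\,\mathbb E\min(R,U)^j. \tag{13}
$$

The terms with $j<d$ sum to at most $\exp(4C_1m^2/p)-1$. This is as small as desired when $c$ is small, because $m\le d\log_2p$ and $d\log p\le c\sqrt p$.

For $j\ge d$, use the identities
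$$
4C_1m/p=\eta/\theta,\qquad \theta^{-j}R^{j-d}=z^{m-j},\qquad d\log R=m\log(1/z).
$$
Since $z\le1/2$, $z\log(1/z)\le1/2$ and $m>d$, each such term is at most $(m+1)\binom mj\eta^j2^{-(m-j)}$. Their sum is at most
$$
(m+1)\{(1/2+\eta)^m-2^{-m}\}\le\eta\,m(m+1)(3/4)^{m-1}.
$$
This is bounded by an absolute multiple of $\eta$. Choose $\eta$ and $c$ so that (13) is at most $1/16$. The total variation distance between $P_0$ and $P_1$ is then at most $1/8$.

*Step 3: the conclusion.* Extend $P_1$ by setting $\Gamma_A=\Upsilon_A^*B$. Extend $P_0$ by drawing $\Gamma_A$ from its $P_1$-conditional law given $(\Upsilon^*,\Gamma_1,\dots,\Gamma_{p'})$. Neither this extension nor the addition of the noise $\zeta$ increases the distance.

The extended $P_0$ satisfies Assumption 2 with effect zero and $A^*=A$. Therefore
$$
P_1(0\in\mathcal C)\ge1-\alpha-\tfrac18\ge\tfrac58 .
$$
The same bound holds conditionally on some value of $S$. Given that value, $\Upsilon^*$ has its original law, and $P_1$ is a $v$-configuration with $\beta^*=B$ and $\mathcal V=S\cup A$. The first coordinate of $B$ is at least $\tau/8$. Hence
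$$
\mathcal R\ge R/8\ge(\theta/8)^{m/(m-d)}.
$$
Decreasing $c$ so that $c\le\eta/(32C_1)$ proves (c). Both lower bounds used only the first coordinate of the effect. ∎
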